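\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{prb}{Problem}
\newtheorem{rmark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\sat}{sat}

\title{Knots and the cost of choosing a barrier Lyapunov function before the plant is known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several methods for safe reinforcement learning replace a state constraint by the requirement that a barrier Lyapunov function (BLF) never increase. The BLF is selected before the drift is identified. This paper studies how much the best such selection raises the optimal cost. We take the safe set to be the unit ball, the plant to be fully actuated, and the BLF to be continuously differentiable with no critical point except the origin. Suppose there are two or three states and the input matrix and weights are identities. At every nonzero initial state we find two stable linear drifts of norm at most $L$ such that each BLF multiplies the optimal cost by at least $cL^2$ for one of them. This order is sharp as $L\to\infty$. For $L$-Lipschitz drifts, a library of $N$ BLFs, from which one is picked after the drift is revealed, still loses a factor $cL^2/(3+\log_2N)^3$. With three states, the obstruction is a trefoil knot. With four or more states, we construct one BLF that loses at most a factor $1+\varepsilon$ for all plants with prescribed Lipschitz and definiteness bounds, outside a set of initial states of relative volume $\varepsilon$. For large $L$, this exceptional set cannot be removed.
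\end{abstract}

\noindent\textit{Key words:} Barrier Lyapunov functions; Safe reinforcement learning; Optimal control; Performance limitations; Knots.

\section{Introduction}

Barrier Lyapunov functions (BLFs) \cite{tee} and control barrier functions \cite{ames} turn a constraint on the state into an inequality that is affine in the input. This makes them convenient for reinforcement learning (RL), where a constraint must be respected while the policy is still changing. The barrier can supply a safeguarding term for a learned policy \cite{cohen}, or its inequality can be imposed in the minimization of the Hamiltonian \cite{almubarak}.

Bandyopadhyay and Bhasin \cite{acil} take the second route for systems with uncertain drift. They replace the state constraint by $\dot B\le0$, where $B$ is a BLF supplied by the user. Their Actor-Critic-Identifier-Lagrangian (ACIL) algorithm then estimates the value function and the Lagrange multiplier of the new problem. Both \cite{acil} and the later work \cite{shangguan} describe the replacement as an equivalence. The decrease condition does imply safety, but it also excludes many safe trajectories. Since the user is free to choose $B$, one may hope that a good choice makes the loss negligible. The difficulty is that this choice precedes the identification of the plant.

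It has long been recognized that performance under a Lyapunov decrease condition depends on the Lyapunov function, both in receding horizon control \cite{primbs} and in RL \cite{perkins}. Recent work bounds the cost of a learned safety filter relative to the optimum allowed by a given barrier \cite{autenrieb}, and exhibits losses caused by the soft-minimum construction \cite{coker}. These results concern a given barrier or a given construction. We are not aware of an earlier bound for the best barrier under plant uncertainty.

A separate line of work studies the topology of certificates. Level sets of Lyapunov functions are homotopy spheres \cite{wilson}, and in low dimensions a change of coordinates makes them round \cite{gsw}. Spaces of Lyapunov functions are analyzed in \cite{kvalheim}, and obstructions to the existence of control barrier functions in \cite{desa}. Pixton \cite{pixton} showed that wild embedding of an invariant manifold can prevent a three-dimensional diffeomorphism from having an energy function. It is also classical that two stable linear systems need not share a Lyapunov function \cite{liberzon}. Nonexistence results of this kind do not by themselves bound the cost at a given initial state. There, only one trajectory per plant has to descend, and the controller may perturb it.

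\subsection{Contributions}

We consider fully actuated plants on the unit ball of $\R^n$, and BLFs with no critical point except the origin, as required in \cite{acil}. The loss is the ratio of the optimal cost under $\dot B\le0$ to the optimal cost under the state constraint. The lower bounds use the plant $\dot x=f(x)+u$ with identity weights.

First, for $n\in\{2,3\}$ and linear drifts of norm at most $L$, we show that the minimax loss has order $L^2$ as $L\to\infty$, at every nonzero initial state (Theorem~\ref{thm:linear}). Two candidate plants suffice, and the BLF may be tailored to both candidates and to the initial state. The usual logarithmic BLF is therefore minimax optimal up to a constant factor.

Second, in the same dimensions, we allow the user to prepare $N$ BLFs and to pick one after learning the plant exactly. For $L$-Lipschitz drifts the loss still has order $L^2$ for each fixed $N$. A bounded loss requires $N\ge\exp(\Omega(L^{2/3}))$ (Theorem~\ref{thm:library}).

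Third, we show that these results stop at three states. For $n\ge4$, multiplying the logarithmic BLF by a suitable function of the direction gives a loss of at most $1+\varepsilon$ for all plants obeying given regularity bounds, outside a set of initial states of relative volume $\varepsilon$ (Theorem~\ref{thm:universal}). For large $L$, the exceptional set and the use of nonconvex sublevel sets are both necessary (Proposition~\ref{prop:exception}).

The topological ingredients are classical. We use the triviality of a knot on which a height function has a single maximum \cite{milnor}, the nontriviality of satellite knots \cite{schubert}, and the existence of a trefoil with six edges \cite{randell}. The planar argument is a robust form of the usual cycle argument for switched systems \cite{liberzon}. The construction for $n\ge4$ is modeled on Klee's trick of extending a function through an injective projection \cite{klee}.

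\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm and the associated operator norm. The closed unit ball of $\R^n$ is $\mathcal C$, its interior is $U$, and its boundary is $\Sp$. The coordinate vectors are $e_1,\dots,e_n$, and $\mathbb I$ is the identity matrix. A path is a continuous map on a compact interval, which may be $[0,\infty]$. Two paths are \emph{$\delta$-close} if their uniform distance is less than $\delta$ after increasing reparameterizations. Continuous nondecreasing surjections may be used as reparameterizations here, since they are uniform limits of homeomorphisms.

\section{Problem Formulation}

Consider the plant and cost
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0\in U,\qquad
J=\int_0^\infty\Big(Q(x)+\tfrac12u^TRu\Big)dt,
\end{equation}
where $g$ is continuous and $R\succ0$. Inputs are measurable and trajectories are locally absolutely continuous. As in \cite{acil}, write $R_g\triangleq gR^{-1}g^T$.

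\begin{assm}[Plant with bound $L\ge1$]\label{as:plant}
On $\mathcal C$ we have $L^{-1}\mathbb I\preceq R_g\preceq L\mathbb I$ and $L^{-1}\|x\|^2\le2Q(x)\le L\|x\|^2$. The maps $f$, $Q$ and $R_g^{-1}$ are $L$-Lipschitz, and $f(0)=0$.
\end{assm}

The lower bounds need only the special case
\begin{equation}\label{eq:basic}
\dot x=f(x)+u,\qquad J=\frac12\int_0^\infty\big(\|x\|^2+\|u\|^2\big)dt,\qquad f\in\mathcal F_L,
\end{equation}
where $\mathcal F_L$ is the set of $L$-Lipschitz vector fields vanishing at the origin. For $n=2$ and linear $f$, these are the mobile robot dynamics of \cite{acil}. Under Assumption~\ref{as:plant}, finite cost implies that $x$ and $\dot x$ are square integrable, and hence that $x(t)\to0$.

\subsection{The state constraint and its BLF surrogate}

\begin{dfn}[Admissible BLF]
A function $B\in C^1(U)$ is \emph{admissible} if $B(0)=0$, if $B(x)>0$ and $\nabla B(x)\ne0$ for $x\ne0$, and if $B(x)\to\infty$ as $x\to\partial U$. The same definition applies to any open ball centered at the origin. A \emph{descent path} of $B$ is a path in its domain that ends at the origin and along which $B$ is nonincreasing.
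\end{dfn}

The condition on the gradient follows from either of two hypotheses of \cite{acil}. Assumption~1 there requires $B\le\gamma\|\nabla B\|$ for a constant $\gamma$, and Assumption~3 requires $\nabla B^Tg\ne0$ away from the origin.

\begin{prb}[State constraint]
Find $V(x_0)\triangleq\inf J$ over the trajectories that remain in $\mathcal C$.
\end{prb}

\begin{prb}[BLF constraint \cite{acil}]\label{prb:blf}
Find $V_B(x_0)\triangleq\inf J$ over the trajectories in $U$ that satisfy $\nabla B(x)^T[f(x)+g(x)u]\le0$ for almost all $t$.
\end{prb}

Clearly $V\le V_B$. Every finite-cost trajectory of Problem~\ref{prb:blf} is a descent path of $B$.

\subsection{An upper bound on the loss}

The next lemma applies, in particular, to $B_0(x)\triangleq-\ln(1-\|x\|^2)$.

\begin{lma}\label{lem:upper}
Let $B$ be admissible and increasing along each ray from the origin. Put $\kappa\triangleq L+\sqrt{1+L^2}$. Every plant \eqref{eq:basic} satisfies
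\[
\frac{\|x_0\|^2}{2\kappa}\le V(x_0)\le V_B(x_0)\le\frac{\kappa\|x_0\|^2}{2}.
\]
\end{lma}

\begin{proof}
Let $a=\sqrt{1+L^2}$. The trajectory $x(t)=e^{-at}x_0$ is a descent path and has $\|u\|\le\kappa\|x\|$. Its cost is at most $(1+\kappa^2)\|x_0\|^2/(4a)=\kappa\|x_0\|^2/2$. Conversely, since $\kappa^2=2L\kappa+1$, every trajectory satisfies
\[
-\frac{d}{dt}\frac{\|x\|^2}{2\kappa}\le\frac{L\|x\|^2+\|x\|\|u\|}{\kappa}\le\frac{\|x\|^2+\|u\|^2}{2}.
\]
Integration along a finite-cost trajectory gives the first inequality.
\end{proof}

\section{Obstructions to a common BLF}

This section identifies pairs of paths along which no admissible BLF can descend. The obstructions must survive uniform perturbations, because a controller can make such perturbations at small cost.

\subsection{Two states}

Planar paths $\alpha_1,\alpha_2$ \emph{form a lens} if there are interior parameter values $s_i<t_i$ with
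\[
\alpha_1(t_1)=\alpha_2(s_2),\qquad\alpha_2(t_2)=\alpha_1(s_1),
\]
such that the paths are $C^1$ near these two crossings and transversal at them, and $\alpha_1|_{[s_1,t_1]}$ followed by $\alpha_2|_{[s_2,t_2]}$ is a Jordan curve. We call this curve the lens. Note that the paths visit the two crossings in opposite orders.

\begin{lma}\label{lem:lens}
Let $\alpha_1,\alpha_2$ form a lens contained in an open half-plane $H$. There is $\delta>0$ with the following property. If a $C^1$ function $B$ on an open disc $\Omega$ is nonincreasing along paths $y_1,y_2$ in $\Omega$ that are $\delta$-close to $\alpha_1,\alpha_2$, then $B$ has a critical point in $H\cap\Omega$.
\end{lma}

\begin{proof}
Reparameterize so that $\|y_i-\alpha_i\|<\delta$. The map $(s,t)\mapsto\alpha_1(s)-\alpha_2(t)$ has isolated zeros of local degree $\pm1$ at $(t_1,s_2)$ and $(s_1,t_2)$. Such zeros persist under small uniform perturbations. Thus, for small $\delta$, there are $s_i'<t_i'$ as close as desired to $s_i,t_i$ with $y_1(t_1')=y_2(s_2')$ and $y_2(t_2')=y_1(s_1')$. The subpaths $y_i|_{[s_i',t_i']}$ form a loop $\Gamma$. Since $B$ is nonincreasing around $\Gamma$, it is constant there.

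Fix a point $q$ inside the lens. For small $\delta$, the loop $\Gamma$ lies in $H$ and has winding number $\pm1$ about $q$. The component $D$ of $\R^2\setminus\Gamma$ containing $q$ is therefore bounded. Its closure lies in the convex hull of $\Gamma$, and hence in $H\cap\Omega$. As $B$ is constant on $\partial D\subset\Gamma$, it has a local extremum in $D$. None of the restrictions on $\delta$ involves $B$ or $\Omega$.
\end{proof}

\subsection{Three states}

In $\R^3$, a small perturbation removes any crossing, so a different obstruction is needed. A \emph{trefoil tube} is a polyhedral solid torus $\mathcal T\subset\R^3$ whose core is a trefoil knot. We use two standard facts.
\begin{itemize}
\item[\textbf{F1:}] The exterior $\mathcal E=\R^3\setminus\operatorname{Int}\mathcal T$ of a trefoil tube has nonabelian fundamental group, and $\pi_1(\partial\mathcal T)\to\pi_1(\mathcal E)$ is injective \cite[Chapters 3 and 4]{rolfsen}.
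\item[\textbf{F2:}] If a compact polyhedron $X\subset\R^3$ collapses to a polygonal knot, then a regular neighborhood of $X$ is a solid torus with that knot as its core \cite[Chapter 3]{rourke}.
\end{itemize}

\begin{lma}\label{lem:knot}
Let $B$ be admissible on a ball $\Omega\subset\R^3$, and let $\mathcal T$ be a trefoil tube. Suppose that $y_1,y_2$ are descent paths in $\operatorname{Int}\mathcal T$ with the same nonzero initial point. Then the loop formed by $y_1$ and the reverse of $y_2$ is null-homotopic in $\mathcal T$.
\end{lma}

\begin{proof}
\emph{Step 1: straightening $B$.} We adapt \cite[Proposition 1]{gsw} to $C^1$ functions. A partition of unity gives a smooth vector field on $\Omega\setminus\{0\}$ whose inner product with $\nabla B$ is positive. The sets $\{a\le B\le b\}$ with $a>0$ are compact, so $B$ increases from $0$ to $\infty$ along every maximal orbit. Record for each point its value of $B$ and the intersection of its orbit with $\Sigma=\{B=1\}$. By transversality, this defines a homeomorphism from $\Omega\setminus\{0\}$ onto $(0,\infty)\times\Sigma$. The closed surface $\Sigma$ is thus homotopy equivalent to a sphere, and so it is a sphere. Since the sublevel sets of $B$ shrink to the origin, we obtain a homeomorphism $h:\R^3\to\Omega$ with $B(h(z))=\|z\|$.

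\emph{Step 2: a nearby unknotted loop.} Parameterize $z_i=h^{-1}\circ y_i$ on $[0,1]$. Both norms $\|z_i\|$ are nonincreasing, from a common value $r_0>0$ to zero. For small $\eta>0$, freeze the direction of $z_i$ once its norm reaches $\eta$, and replace the norm by
\[
(1-\eta)\|z_i(t)\|+\eta r_0(1-t).
\]
The new paths tend uniformly to $z_i$ as $\eta\to0$. Their norms decrease strictly, so they can be written as $r\omega_i(r)$, where $\omega_i:[0,r_0]\to\Sp$ is continuous.

Approximate $\omega_1,\omega_2$ by smooth maps. The rotations $O$ with $O\omega_2(r)=\pm\omega_1(r)$ for some $r$ form a smooth image of a two-dimensional manifold, which is a null set in $SO(3)$. After an arbitrarily small rotation of $\omega_2$, the vectors $\omega_1(r),\omega_2(r)$ are therefore independent for every $r\in[0,r_0]$. Join $r_0\omega_1(r_0)$ to $r_0\omega_2(r_0)$ by the short great-circle arc. This gives a simple closed curve $\Gamma'$. If all perturbations are small, then $\Gamma=h(\Gamma')$ lies in $\operatorname{Int}\mathcal T$ and is homotopic there to the original loop.

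Let $O(r)\in SO(3)$ have as its first two columns the Gram--Schmidt orthonormalization of $\omega_1(r),\omega_2(r)$. Put $O(r)=O(r_0)$ for $r>r_0$. The homeomorphism $z\mapsto O(\|z\|)^Tz$ carries $\Gamma'$ into a coordinate plane. By the planar Schoenflies theorem, $\R^3\setminus\Gamma'$ is homeomorphic to the complement of a round circle. A radial stretch outside a smaller ball containing $\Gamma$ identifies $\Omega\setminus\Gamma$ with $\R^3\setminus\Gamma$. Hence the latter is connected, and
\begin{equation}\label{eq:cyclic}
\pi_1(\R^3\setminus\Gamma)\cong\mathbb Z.
\end{equation}

\emph{Step 3: the satellite argument.} Suppose that $\Gamma$ represents $w\ne0$ times the core of $\mathcal T$. Consider a loop on $\partial\mathcal T$, consisting of $a$ meridians and $b$ longitudes, that is null-homotopic in $\mathcal T\setminus\Gamma$. It is null-homotopic in $\mathcal T$, so $b=0$. Its linking number with $\Gamma$ is then $\pm aw$ and must vanish, so $a=0$. Thus $\pi_1(\partial\mathcal T)$ injects into $\pi_1(\mathcal T\setminus\Gamma)$. The space $\mathcal T\setminus\Gamma$ is connected because $\R^3\setminus\Gamma$ and $\partial\mathcal T$ are connected.

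By F1 and van Kampen's theorem, $\pi_1(\R^3\setminus\Gamma)$ is the amalgamated product of $\pi_1(\mathcal E)$ and $\pi_1(\mathcal T\setminus\Gamma)$ along injective maps. It therefore contains the nonabelian group $\pi_1(\mathcal E)$. This contradicts \eqref{eq:cyclic}.
\end{proof}

We will apply Lemma~\ref{lem:knot} to the closed hexagon $K$ with successive vertices
\begin{equation}\label{eq:hex}
\begin{aligned}
P_0&=(-1,1,8),&P_1&=(3,1,1),&P_2&=(0,4,4),\\
P_3&=(0,0,0),&P_4&=(3,0,4),&P_5&=(-1,4,1).
\end{aligned}
\end{equation}
Its projection onto the first two coordinates has exactly three crossings, listed in Table~\ref{tab:cross}. Starting at $P_0$, they are met in the order I, II, III, I, II, III, alternately over and under. This is the standard diagram of the trefoil.

\begin{table}[ht]
\centering
\caption{Crossings of the hexagon $K$.}\label{tab:cross}
\begin{tabular}{|c|c|c|c|}
\hline
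Crossing&Position&Upper edge and height&Lower edge and height\\\hline
I&$(0,1)$&$P_0P_1$,\quad$25/4$&$P_2P_3$,\quad$1$\\
II&$(2,1)$&$P_4P_5$,\quad$13/4$&$P_0P_1$,\quad$11/4$\\
III&$(0,3)$&$P_2P_3$,\quad$3$&$P_4P_5$,\quad$7/4$\\\hline
\end{tabular}
\end{table}

\section{Lower bounds with two or three states}

A fast stable drift makes the unforced trajectory cheap and deviations from it expensive. The following lemma quantifies this.

\begin{lma}\label{lem:scale}
Let $F:\R^n\to\R^n$ be $\Lambda$-Lipschitz with $F(0)=0$. Let $\xi$ solve $\dot\xi=F(\xi)$ with $\xi(0)=y_0\ne0$ and $\int_0^\infty\|\xi\|^2dt\le I$. Let $S=\lambda O$, with $\lambda>0$ and $O$ orthogonal, be such that $Sy_0=x_0$ and $S\xi$ remains in $\mathcal C$. Consider \eqref{eq:basic} with
\[
f(x)=\frac L\Lambda\,SF(S^{-1}x),
\]
which belongs to $\mathcal F_L$. If $\eta>0$ and an admissible $B$ satisfy
\begin{equation}\label{eq:cheap}
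V_B(x_0)<\frac{\eta^2L^2}{\Lambda^2I}\,V(x_0),
\end{equation}
then $B\circ S$ has a descent path $y$ from $y_0$ with $\dot y=F(y)+v$ and $\|v\|_{L^2}<\eta$.
\end{lma}

\begin{proof}
Put $\mu=L/\Lambda$. The substitution $x(t)=Sy(\mu t)$, $u(t)=\mu Sv(\mu t)$ gives $\dot y=F(y)+v$ and
\[
J=\frac{\lambda^2}{2}\int_0^\infty\big(\mu^{-1}\|y\|^2+\mu\|v\|^2\big)dt.
\]
The input $v=0$ shows that $V(x_0)\le\lambda^2I/(2\mu)$. By \eqref{eq:cheap}, some trajectory of Problem~\ref{prb:blf} has $J<\lambda^2\mu\eta^2/2$. It gives the required path.
\end{proof}

\subsection{Two linear plants}

By separation of time scales, a linear system with $n$ states can trace a polygon with $n$ edges. The proof of the next lemma is in the Appendix.

\begin{lma}\label{lem:polygon}
Let $p_1,\dots,p_n$ be a basis of $\R^n$ and let $\delta>0$. There is a Hurwitz matrix $A$ such that the path $e^{tA}p_1$, $t\in[0,\infty]$, is $\delta$-close to the polygonal path through $p_1,\dots,p_n,0$ and stays in the convex hull of these points.
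\end{lma}

\begin{thm}[Sharp order of the loss]\label{thm:linear}
There is an absolute constant $c>0$ with the following property. Let $n\in\{2,3\}$, $L\ge1$ and $x_0\in U\setminus\{0\}$. There are two Hurwitz matrices of norm at most $L$ such that every admissible $B$ satisfies $V_B(x_0)\ge cL^2V(x_0)$ for at least one of the two corresponding linear plants \eqref{eq:basic}. Consequently,
\[
cL^2\le\inf_{B\ \mathrm{admissible}}\ \sup_{f(x)=Ax,\ \|A\|\le L}\frac{V_B(x_0)}{V(x_0)}\le\big(L+\sqrt{1+L^2}\big)^2.
\]
\end{thm}

\begin{proof}
We first find $y_0\neq0$, Hurwitz matrices $A_1,A_2$ and $\delta>0$ such that the paths $\xi_i(t)=e^{tA_i}y_0$ have two properties:
\begin{itemize}
\item[(a)] $\|\xi_i(t)\|\le\|y_0\|$ for all $t\ge0$;
\item[(b)] no admissible BLF, on any ball, has descent paths from $y_0$ that are $\delta$-close to $\xi_1$ and to $\xi_2$.
\end{itemize}

For $n=2$, take $y_0=e_1$. Let $\alpha$ be the polygonal path through $e_1,e_2,0$, and let
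\[
A_2=\begin{bmatrix}-1/30&1\\-1&-1/30\end{bmatrix},\qquad
\xi_2(t)=e^{-t/30}(\cos t,-\sin t).
\]
For $t\in[3\pi/2,2\pi]$, the spiral $\xi_2$ passes clockwise through the first quadrant. The sum of its coordinates is $\sqrt2e^{-t/30}\cos(t+\pi/4)$. On this interval the sum is positive and strictly log-concave. It is less than $1$ at both ends and greater than $1$ at $t=7\pi/4$. Hence this part of the spiral crosses the segment from $e_1$ to $e_2$ exactly twice, transversally. The segment is traversed counterclockwise, so $\alpha$ and $\xi_2$ form a lens. The lens lies in the half-plane $(e_1+e_2)^Ty>1/2$, which excludes the origin. Let $2\delta$ be the tolerance in Lemma~\ref{lem:lens}, and choose $A_1$ by Lemma~\ref{lem:polygon} so that $\xi_1$ is $\delta$-close to $\alpha$. Then (a) and (b) hold.

For $n=3$, take $y_0=P_0$. Choose a trefoil tube with core $K$, and $\delta>0$ such that the $2\delta$-neighborhood of $K$ lies in its interior. The triples $(P_0,P_1,P_2)$ and $(P_0,P_5,P_4)$ have determinants $84$ and $-105$. Lemma~\ref{lem:polygon} therefore gives trajectories $\xi_1,\xi_2$ that are $\delta$-close to the two halves of $K$ from $P_0$ to the origin. Property (a) holds because $P_0$ is the vertex of largest norm. Two paths as in (b) would form a loop homotopic to $K$ in the tube, by a straight-line homotopy. Lemma~\ref{lem:knot} excludes this.

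In either dimension, a solution of $\dot y=A_iy+v$ from $y_0$ satisfies
\begin{equation}\label{eq:gain}
\sup_t\|y(t)-\xi_i(t)\|\le\Big(\int_0^\infty\|e^{tA_i}\|^2dt\Big)^{1/2}\|v\|_{L^2}.
\end{equation}
Choose $\eta>0$ so that the right-hand side is less than $\delta$ for both $i$ whenever $\|v\|_{L^2}<\eta$. Put $\Lambda=\max_i\|A_i\|$ and $I=\max_i\int_0^\infty\|\xi_i\|^2dt$. Apply Lemma~\ref{lem:scale} to both fields $A_iy$, with the same map $S$ taking $y_0$ to $x_0$. Its hypothesis on $S\xi_i$ follows from (a). By (b), inequality \eqref{eq:cheap} fails for at least one of the plants. This proves the lower bound with $c=\eta^2/(\Lambda^2I)$. Lemma~\ref{lem:upper}, applied to $B_0$, gives the upper bound.
\end{proof}

\begin{rmark}
A single known linear plant admits a BLF with no loss near the origin. Let $\frac12x^TPx$ be its unconstrained value function. Take $B(x)=x^TPx+\chi(\|x\|)$, where $\chi$ is smooth, nondecreasing, zero on $[0,1/2]$, and tends to infinity at $1$. Then $B$ is admissible, and optimal trajectories starting near the origin are descent paths. The two matrices in Theorem~\ref{thm:linear} do not depend on $\|x_0\|$. For small $x_0$, the loss thus comes entirely from not knowing which of them is present.
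\end{rmark}

\subsection{Libraries of BLFs}

Theorem~\ref{thm:linear} suggests preparing several BLFs and letting an identifier select one. We now bound what this can achieve, even if identification is exact and immediate.

\begin{thm}[Library lower bound]\label{thm:library}
There is an absolute constant $c>0$ with the following property. Let $n\in\{2,3\}$, $L\ge1$ and $x_0\in U\setminus\{0\}$. For any admissible $B_1,\dots,B_N$, some plant \eqref{eq:basic} satisfies
\[
\min_{1\le i\le N}V_{B_i}(x_0)\ge\frac{cL^2}{(3+\log_2N)^3}\,V(x_0).
\]
Thus a library that limits the loss at $x_0$ to a factor $\Pi$ for every $f\in\mathcal F_L$ has $\log_2N\ge(cL^2/\Pi)^{1/3}-3$.
\end{thm}

\begin{proof}
Put $k=\lfloor\log_2N\rfloor+1$ and $M=k+2$. We construct $2^k>N$ plants, no two of which can be served by the same BLF.

\emph{Step 1: a family of curves.} Write $e=e_n$ and
\[
Z=\{(y',z)\in\R^{n-1}\times\R:\ \|y'\|<1,\ 0<z<1\}.
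\]
We use two smooth embeddings $\zeta_1,\zeta_2:[0,1]\to\R^n$ that map $(0,1)$ into $Z$ and satisfy $\zeta_i(s)=se$ near both endpoints. For a word $\sigma\in\{1,2\}^k$, define the smooth embedded curve
\[
\gamma_\sigma(s)=\begin{cases}
je+\zeta_{\sigma_j}(s-j),&s\in[j,j+1],\quad j=1,\dots,k,\\
se,&s\notin[1,k+1].
\end{cases}
\]
The \emph{route} of $\sigma$ is this curve traversed from $s=M$ to $s=0$. It stays in the closed ball of radius $M$. We claim that $\zeta_1,\zeta_2$ and $\delta>0$ can be chosen independently of $k$ so that:
\begin{itemize}
\item[$(*)$] no admissible BLF, on any ball, has descent paths from $Me$ that are $\delta$-close to the routes of two distinct words.
\end{itemize}

For $n=2$, let $\zeta_1(s)=se$. Obtain $\zeta_2$ by scaling the following simple polygonal arc by $1/10$ and slightly rounding its corners. The vertices are listed in the order in which a route visits them:
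\[
\begin{gathered}
(0,10),\ (0,9),\ (2,9),\ (2,3),\ (-1,3),\ (-1,5),\\
(1,5),\ (1,7),\ (-2,7),\ (-2,1),\ (0,1),\ (0,0).
\end{gathered}
\]
This arc crosses the vertical axis at height $0.3$ and then at height $0.5$. It therefore forms a lens with the downward segment $\zeta_1$, in the upper half-plane. Let $\delta$ be given by Lemma~\ref{lem:lens}. If two words differ at position $j$, apply that lemma to the corresponding subpaths, translated by $-je$. It produces a critical point of the BLF at height greater than $j$. This proves $(*)$.

For $n=3$, apply the invertible linear map
\[
(a,b,z)\mapsto\Big(\frac{a+z/8}{10},\ \frac{b-z/8}{10},\ \frac z8\Big)
\]
to $K$. The image $K'$ is a trefoil through $e$ and $0$, and its other points lie in $Z$. Let
\[
D_+=[-1,1]^2\times[1,2],\qquad D_-=[-1,1]^2\times[-1,0],\qquad X=K'\cup D_+\cup D_-.
\]
Each box meets $K'$ in one point and collapses to it. By F2, a regular neighborhood $\mathcal T$ of $X$ is a trefoil tube with core $K'$. Choose $\delta$ so that the $2\delta$-neighborhood of $X$ lies in $\operatorname{Int}\mathcal T$. Choose $\zeta_1,\zeta_2$ to be $\delta$-close to the two halves of $K'$, by making their ends vertical and rounding their corners.

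Suppose that two words differ at position $j$. Let $\Psi$ translate by $-je$ and then compress the last coordinate with slope $1/M$ outside $[0,1]$, leaving it fixed on $[0,1]$. This map is a $1$-Lipschitz piecewise linear homeomorphism of $\R^3$. It sends the parts of both routes above the $j$th piece into $D_+$, and the parts below it into $D_-$. If two descent paths violated $(*)$, the image under $\Psi$ of their loop would be $2\delta$-close to a loop in $X$ that goes once around $K'$. Their loop would therefore lie in the interior of the trefoil tube $\Psi^{-1}(\mathcal T)$ and would not be null-homotopic there. This contradicts Lemma~\ref{lem:knot}.

\emph{Step 2: a drift for each word.} Fix $\sigma$, and let $d(y)$ be the distance from $y$ to $\gamma_\sigma(\R)$. All the curves consist of translates of the same three arcs, placed in consecutive slabs, so only finitely many local configurations occur. The tubular neighborhood theorem thus gives constants $r\in(0,1)$ and $C\ge1$, independent of $k$ and $\sigma$, with the following properties. On $\{d<r\}$ there is a unique nearest point $\gamma_\sigma(s(y))$, the function $s(y)$ is smooth, and
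\[
C^{-1}\le\|\nabla s\|\le C,\qquad\|\nabla^2s\|\le C,\qquad\|\gamma_\sigma'\|\le C.
\]
The level sets of $s$ are normal discs, so $\nabla s(y)$ is orthogonal to $y-\gamma_\sigma(s(y))$. With $\sat(s)=\max(-1,\min(s,1))$, consider the field
\[
-\sat(s(y))\frac{\nabla s(y)}{\|\nabla s(y)\|^2}-\big(y-\gamma_\sigma(s(y))\big).
\]
Multiply it by a fixed smooth cutoff of $d$ that equals one for $d\le r/2$ and zero for $d\ge3r/4$, and extend it by zero. The resulting field $F_\sigma$ vanishes at the origin. It has a Lipschitz constant $\Lambda$ independent of $k$ and $\sigma$.

The unforced solution $\xi$ from $Me$ follows the route, with $\dot s=-\sat(s)$. It reaches $e$ at time $M-1$ and then decays exponentially along the axis. Hence
\[
\|\xi\|\le M,\qquad\int_0^\infty\|\xi\|^2dt\le(M-1)M^2+\tfrac12\le M^3.
\]

\emph{Step 3: inputs of small energy.} Let $\dot y=F_\sigma(y)+v$, where $y(0)=Me$, $y(t)\to0$ and $\|v\|_{L^2}<\eta<r/2$. As long as $d\le r/2$,
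\[
\frac{d}{dt}(d^2)\le-2d^2+2d\|v\|\le\tfrac12\|v\|^2,\qquad
\dot s=-\sat(s)+\nabla s^Tv.
\]
The first inequality shows that $d<\eta$ for all time. Whenever $s\ge\eta$, the second relation gives
\[
\dot s\le-\eta+C\|v\|\le\frac{C^2\|v\|^2}{4\eta}.
\]
Thus $s$ rises by at most $C^2\eta/4$ over any interval on which $s\ge\eta$. Similarly, it falls by at most $C^2\eta/4$ over any interval on which $s\le-\eta$. Define
\[
\varphi(t)=\max\Big(0,\ \min_{t'\le t}s(y(t'))\Big).
\]
This function is continuous and nonincreasing from $M$ to $0$, and $|s(y(t))-\varphi(t)|\le(1+C^2/4)\eta$. Therefore
\[
\|y(t)-\gamma_\sigma(\varphi(t))\|\le(1+C+C^3/4)\eta.
\]
Fix $\eta$ so that the right-hand side is less than $\delta$. Then $y$ is $\delta$-close to the route of $\sigma$, and $\eta$ does not depend on $k$.

\emph{Step 4: counting.} Apply Lemma~\ref{lem:scale} to all the fields $F_\sigma$, with $I=M^3$ and one map $S$ taking $Me$ to $x_0$. By Step 3 and $(*)$, each $B_i$ satisfies \eqref{eq:cheap} for at most one word. Since $2^k>N$, there is a word for which no $B_i$ does. The theorem follows with $c=\eta^2/\Lambda^2$, because $M\le3+\log_2N$.
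\end{proof}

\begin{rmark}
Both proofs use finitely many drifts. These can be written in the form $Y(x)\theta$ of \cite{acil} by taking them as the columns of $Y$. The function that the ACIL critic is designed to estimate is $V_B$. Hence even exact convergence to the solution of Problem~\ref{prb:blf} would leave the losses above.
\end{rmark}

\begin{rmark}
The lower bounds apply to every controller that maintains $\dot B\le0$ for a fixed admissible $B$, including controllers that know the plant. They do not cover BLFs that change along the trajectory or have additional critical points. Nor do they cover trajectories along which $B$ increases, as is permitted by control barrier inequalities and can happen under the approximate ACIL policy.
\end{rmark}

\section{A nearly lossless BLF with four or more states}

For a smooth function $\psi:\Sp\to\R$, define
\begin{equation}\label{eq:Bpsi}
B_\psi(x)\triangleq e^{\psi(x/\|x\|)}B_0(x),\qquad B_\psi(0)\triangleq0.
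\end{equation}
Near the origin, $B_\psi=O(\|x\|^2)$ and $\nabla B_\psi=O(\|x\|)$, so $B_\psi\in C^1(U)$. Its radial derivative at radius $r$ is $2re^\psi/(1-r^2)\ge2B_\psi$. Thus $B_\psi$ is admissible, increases along rays, and satisfies Assumption~1 of \cite{acil} with $\gamma=1/2$. Assumption~3 of \cite{acil} also holds, because $g$ has full row rank.

When $n\ge4$, the sphere $\Sp$ has dimension at least three, and the directions traversed by finitely many trajectories can be made disjoint. We use Whitney's theorem in the following form.
\begin{itemize}
\item[\textbf{F3:}] A smooth map from a finite disjoint union of compact intervals into a manifold of dimension at least three can be approximated in $C^1$ by smooth embeddings \cite[Chapter 2]{hirsch}.
\end{itemize}

\begin{lma}\label{lem:shadow}
Let $n\ge4$ and $\eta>0$, and let $\xi_j:[0,T_j]\to U\setminus\{0\}$ be finitely many smooth curves. There are a smooth $\psi$, an open set $E\subset\Sp$ of relative measure less than $\eta$, and smooth curves $\tilde\xi_j$ such that:
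\begin{itemize}
\item[(i)] $\|\tilde\xi_j(t)\|=\|\xi_j(t)\|$ for all $t$, and $\|\tilde\xi_j-\xi_j\|_{C^1}<\eta$;
\item[(ii)] $B_\psi$ is nonincreasing along each $\tilde\xi_j$;
\item[(iii)] for every $j$ and $\omega\in\Sp\setminus E$, there is a piecewise smooth path in $\Sp$ from $\omega$ to the direction of $\tilde\xi_j(0)$, of length at most $\angle(\omega,\xi_j(0))+\eta$, along which $\psi$ is nonincreasing.
\end{itemize}
\end{lma}

\begin{proof}
Extend $\omega_j=\xi_j/\|\xi_j\|$ smoothly to $[-\tau,T_j]$, with $\tau>0$ so small that each added arc has length less than $\eta/4$. By F3, approximate these curves by pairwise disjoint embedded arcs $\tilde\omega_j$ in $\Sp$. Put $\tilde\xi_j=\|\xi_j\|\tilde\omega_j$ on $[0,T_j]$ and $q_j=\tilde\omega_j(-\tau)$. For a sufficiently fine approximation, (i) holds, and both $\angle(q_j,\xi_j(0))$ and the length of $\tilde\omega_j|_{[-\tau,0]}$ are less than $\eta/2$.

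The compact set $\mathcal A=\bigcup_j\tilde\omega_j([-\tau/2,T_j])$ contains none of the points $q_j$. Let $E_0$ consist of those $\omega$ for which, for some $j$, either $\omega=-q_j$ or the shortest arc $[\omega,q_j]$ meets $\mathcal A$. This set is closed. Apart from the points $-q_j$, it is covered by the great circles through $q_j$ and a point of $\mathcal A\setminus\{-q_j\}$. These circles form a smooth image of a two-dimensional manifold, so $E_0$ has measure zero. Choose an open set $E\supset E_0$ of relative measure less than $\eta$. The union $W$ of the arcs $[\omega,q_j]$, over all $j$ and all $\omega\notin E$, is compact and disjoint from $\mathcal A$.

Let $\chi$ be smooth and nondecreasing, with $\chi(t)=0$ for $t\le-\tau/2$ and $\chi'(t)=1$ for $t\ge0$. Choose $\beta>0$ with $\beta\ge\frac d{dt}\ln B_0(\xi_j(t))$ for all $j$ and $t$. Prescribe
\[
\psi(\tilde\omega_j(t))=-\beta\chi(t),\qquad t\in[-\tau,T_j].
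\]
Since the arcs are disjoint and embedded, these values extend to a smooth function on $\Sp$. Multiply the extension by a smooth cutoff that equals one on $\mathcal A$ and zero on $W$. The prescribed values are unchanged, because they vanish outside $\mathcal A$.

Along $\tilde\xi_j$ we have $\frac d{dt}\ln B_\psi=-\beta+\frac d{dt}\ln B_0(\xi_j)\le0$, which proves (ii). For (iii), follow $[\omega,q_j]$, on which $\psi=0$, and then $\tilde\omega_j|_{[-\tau,0]}$.
\end{proof}

\begin{thm}[One BLF for all plants with a given bound]\label{thm:universal}
Let $n\ge4$, $L\ge1$ and $\varepsilon>0$. There are a BLF $B=B_\psi$ of the form \eqref{eq:Bpsi} and a set $\mathcal X\subset U$ of volume less than $\varepsilon\operatorname{vol}(U)$ such that
\[
V_B(x_0)\le(1+\varepsilon)V(x_0)
\]
for every $x_0\in U\setminus\mathcal X$ and every plant satisfying Assumption~\ref{as:plant}. Both $B$ and $\mathcal X$ depend only on $n$, $L$ and $\varepsilon$.
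\end{thm}

\begin{proof}
\emph{Step 1: eliminating the input.} The cheapest input producing velocity $v$ at $x$ is $R^{-1}g^TR_g^{-1}(v-f)$. The corresponding running cost is
\[
\ell(x,v)=Q(x)+\tfrac12(v-f(x))^TR_g(x)^{-1}(v-f(x)).
\]
Write $V^\ell$ for the state-constrained value. There are $0<a\le b$, depending only on $L$, such that
\begin{equation}\label{eq:quad}
a(\|x\|^2+\|v\|^2)\le\ell(x,v)\le b(\|x\|^2+\|v\|^2).
\end{equation}
A path of length $s$ in $\mathcal C$, traversed at unit speed, therefore costs at most $2bs$. The trajectory $e^{-t}x_0$ costs at most $b\|x_0\|^2$. Since $-\frac d{dt}\|x\|^2\le\|x\|^2+\|\dot x\|^2$, we obtain
\[
a\|x_0\|^2\le V^\ell(x_0)\le b\|x_0\|^2.
\]
By the Arzel\`a--Ascoli theorem, the family of all running costs is totally bounded in the metric
\[
\operatorname{dist}(\ell,\ell')=\sup_{x\in\mathcal C,\ v\in\R^n}\frac{|\ell(x,v)-\ell'(x,v)|}{1+\|v\|^2}.
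\]

\emph{Step 2: finitely many nearly optimal curves.} Fix $\rho\in(0,1)$ with $\rho^n<\varepsilon/2$. Let $\nu\in(0,\rho/4)$ be a number to be chosen below, and put $D=1+(b+1)/(a\nu^2)$. Given $\ell$ and $x_0\in U$ with $\|x_0\|\ge\rho$, take a trajectory in $\mathcal C$ of cost less than $V^\ell(x_0)+\nu$. Stop it when its norm first equals $\nu$. By \eqref{eq:quad}, the stopped curve satisfies $\int(1+\|\dot x\|^2)dt\le D-1$.

Precede this curve by the outward radial segment of length $2\nu$ ending at $x_0$, traversed at unit speed. Contract the result slightly toward the origin, and approximate it in $H^1$ by a smooth curve. The cost is continuous in $H^1$, since $\ell$ is a quadratic polynomial in $v$ with continuous coefficients. We obtain a smooth $\xi:[0,T]\to U\setminus\{0\}$ with
\begin{equation}\label{eq:curve}
\begin{gathered}
\int_0^T\ell(\xi,\dot\xi)\,dt<V^\ell(x_0)+(4b+1)\nu,\qquad
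\int_0^T(1+\|\dot\xi\|^2)\,dt<D,\\
\|\xi(0)\|<\|x_0\|-\nu,\qquad\|\xi(0)-x_0\|<3\nu,\qquad\|\xi(T)\|<2\nu.
\end{gathered}
\end{equation}

The set of all these triples $(\ell,x_0,V^\ell(x_0))$ is totally bounded. Hence there are finitely many pairs $(\ell_j,x_j)$ among those considered such that each $(\ell,x_0)$ has an index $j$ with
\begin{equation}\label{eq:net}
\operatorname{dist}(\ell,\ell_j)<\nu/D,\qquad\|x_0-x_j\|<\nu,\qquad|V^\ell(x_0)-V^{\ell_j}(x_j)|<\nu.
\end{equation}
Let $\xi_j$ be the curve constructed for $(\ell_j,x_j)$. Apply Lemma~\ref{lem:shadow} with $\eta<\min(\nu,\varepsilon/2)$, so small that each $\tilde\xi_j$ still satisfies \eqref{eq:curve} for $(\ell_j,x_j)$. Let $\mathcal X$ consist of the points of $U$ whose norm is less than $\rho$ or whose direction lies in $E$. Its relative volume is less than $\varepsilon$.

\emph{Step 3: a descent path.} Let $x_0\notin\mathcal X$, let $\ell$ be arbitrary, and choose $j$ as in \eqref{eq:net}. Then $\|\xi_j(0)\|<\|x_0\|$ and $\|\xi_j(0)-x_0\|<4\nu$. In particular,
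\[
\angle(x_0,\xi_j(0))\le\arcsin(4\nu/\rho)\le2\pi\nu/\rho.
\]
Concatenate the following four motions.
\begin{enumerate}
\item On the sphere of radius $\|x_0\|$, follow the path of Lemma~\ref{lem:shadow}(iii) at unit speed. This costs at most $2b(2\pi/\rho+1)\nu$.
\item Move radially inward to $\tilde\xi_j(0)$ at unit speed. This costs at most $8b\nu$.
\item Follow $\tilde\xi_j$. By \eqref{eq:curve} and \eqref{eq:net}, this costs at most $V^\ell(x_0)+(4b+3)\nu$.
\item Continue with $\dot x=-x$. This costs at most $4b\nu^2$.
\end{enumerate}
The function $B_\psi$ is nonincreasing during each motion. The total cost is at most $V^\ell(x_0)+C\nu$, where $C$ depends only on $L$ and $\rho$. Since $V^\ell(x_0)\ge a\rho^2$, it suffices to take $\nu\le\varepsilon a\rho^2/C$.
\end{proof}

\begin{rmark}
For the plants \eqref{eq:basic}, Lemma~\ref{lem:upper} bounds the loss of $B_\psi$ by $\kappa^2$ on the exceptional set as well. Theorem~\ref{thm:universal} is a statement about optimal values. We obtain no bound on the derivatives of $\psi$, and we do not claim that $V_B$ is easy to learn.
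\end{rmark}

Finally, we show that neither the exceptional set nor the nonconvexity in this construction can be avoided when $L$ is large.

\begin{prop}\label{prop:exception}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $L\ge1$, and let $B$ be admissible. Call $x_0\ne0$ \emph{costly} if $V_B(x_0)\ge cL^2V(x_0)$ for some linear plant \eqref{eq:basic}.
\begin{itemize}
\item[(i)] The costly states contain an open set that meets every sphere $\|x\|=\rho$ with $0<\rho<1/5$.
\item[(ii)] If $B$ has convex sublevel sets, every $x_0$ with $0<\|x_0\|<1/5$ is costly.
\end{itemize}
\end{prop}

\begin{proof}
Let $0<\|x_0\|<1/5$. We first show that $x_0$ is costly whenever some unit vector $w$ satisfies
\begin{equation}\label{eq:half}
w^Tx_0\ge0,\qquad\{B\le B(x_0)\}\subset\{x:w^Tx\le2\|x_0\|\}.
\end{equation}
Choose $S=\|x_0\|O$ with $O$ orthogonal, such that $Se_1=x_0$ and $O^Tw$ is a nonnegative combination of $e_1$ and $e_2$. Put $p=3e_1+3e_2$. Since $w^TOp\ge3$, every descent path of $B\circ S$ from $e_1$ stays at distance at least $1$ from $p$.

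Apply Lemma~\ref{lem:polygon} in the plane to the basis $e_1,p$, and extend the matrix by $-\mathbb I$ on the remaining coordinates. The resulting trajectory from $e_1$ passes within $1/2$ of $p$, and its norm never exceeds $3\sqrt2<5$. Its image under $S$ therefore stays in $\mathcal C$. By \eqref{eq:gain}, any descent path from $e_1$ requires $\|v\|_{L^2}\ge\eta$ for an absolute $\eta>0$. Lemma~\ref{lem:scale} now shows that $x_0$ is costly, with a constant independent of $n$.

For (i), let $m(\rho)=\min\{B(x):\rho\le\|x\|<1\}$. The minimum is attained only on $\|x\|=\rho$, since $B$ has no other critical point than the origin. Thus $m$ is continuous and strictly increasing. The set
\[
\{x:\ 0<\|x\|<1/5,\ B(x)<m(2\|x\|)\}
\]
is open and contains a minimizer of $B$ on each of the spheres in question. Its points $x_0$ satisfy \eqref{eq:half} with $w=x_0/\|x_0\|$.

For (ii), take $w=\nabla B(x_0)/\|\nabla B(x_0)\|$. By convexity, $\{B\le B(x_0)\}$ lies in the half-space $w^Tx\le w^Tx_0$. This sublevel set contains the origin, so \eqref{eq:half} holds.
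\end{proof}

\section{Conclusion}

For fully actuated plants on a ball, the cost of selecting an admissible BLF before the plant is known depends on the number of states. With two or three states, the minimax loss has order $L^2$ at every nonzero initial state. Over Lipschitz drifts, no library of fixed size changes this order. With four or more states, one BLF is nearly lossless at most initial states for all plants with a given bound. In low dimensions, a uniform guarantee of near-optimality must therefore change the formulation, for example by adapting the BLF to the identified plant or by relaxing the decrease condition. We have not optimized the absolute constants, and the sharp dependence on $N$ in Theorem~\ref{thm:library} remains open.

\appendix
\section{Proof of Lemma~\ref{lem:polygon}}

Put $p_{n+1}=0$. The vectors $p_j-p_{j+1}$, $j=1,\dots,n$, form a basis. For $\tau>1$, let $A$ have these eigenvectors, with eigenvalues $-\tau^{n-j}$. Writing $a_j(t)=\exp(-\tau^{n-j}t)$ for $j\ge1$ and $a_0=0$, we have
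\[
e^{tA}p_1=\sum_{j=1}^na_j(t)(p_j-p_{j+1})=\sum_{j=1}^n\big(a_j(t)-a_{j-1}(t)\big)p_j.
\]
Since $0\le a_1\le\dots\le a_n\le1$, this is a convex combination of $p_1,\dots,p_n$ and $0$.

Divide $[0,\infty]$ into $n$ intervals at the times $\tau^{i-n+1/2}$, $i=1,\dots,n-1$. On the $i$th interval, $a_j\le e^{-\sqrt\tau}$ for $j<i$ and $a_j\ge e^{-1/\sqrt\tau}$ for $j>i$. Hence, uniformly on this interval as $\tau\to\infty$,
\[
e^{tA}p_1=p_{i+1}+a_i(t)(p_i-p_{i+1})+o(1).
\]
Meanwhile, $a_i$ decreases from at least $e^{-1/\sqrt\tau}$ to at most $e^{-\sqrt\tau}$. Rescaling its range affinely to $[0,1]$ gives a monotone parameterization of the $i$th edge, at distance $o(1)$ from the trajectory. For large $\tau$, the trajectory and the polygonal path are therefore $\delta$-close.\hfill$\square$

\end{document}
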